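# The Limits of Outcome-Free Weighting for Quantile Treatment Effects in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile treatment effects are often estimated by weighting a sample without looking at the outcome and then comparing weighted quantiles. We determine how accurate this can be when the nonnegative weights are chosen in the best possible way. We consider a fixed quantile level in a linear location shift model with $p$ standard normal covariates and slope vectors of norm at most $b$. The propensity score is unknown but bounded away from zero and one, and the error distribution function is bounded and analytic in a strip. For $n^{\delta}\le p\le n^{1-\delta}$, the minimax error over all weighting rules has order $\sqrt{p/n}$. This holds even for a constant effect, which overlap-weighted means estimate at the root-$n$ rate if the error variance is finite. We also locate the dimension at which the root-$n$ rate is lost. The threshold for $\log p$ is $\{\log(1+b^{-2})\log n\}^{1/2}$ for standard normal errors and $(4\nu b^{-2}\log n)^{1/3}$ for Student's $t_\nu$ errors. The root-$n$ rate is attainable when $\log p$ is below the threshold by a constant factor, and no rule attains it when $\log p$ is above it by a constant factor.

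**Keywords:** quantile treatment effect, balancing weights, overlap weights, propensity score, minimax lower bound

## 1 Introduction

The harm done by a pollutant usually depends on its highest concentrations. An environmental study may therefore ask how an exposure moves, say, the 95th percentile of an outcome. Such studies are observational, and an adequate adjustment can involve many weather, land use and site variables.

Weighting is an attractive way to adjust. Weights are built from the covariates and the exposure alone, so they can be fixed before the outcomes are seen (Rubin, 2008) and reused for every outcome. Firpo (2007) estimated the quantile treatment effect (QTE) by inverse probability weighting (IPW). Sun, Moodie and Nešlehová (2021) extended this approach to the balancing weights of Li, Morgan and Zaslavsky (2018), including overlap weights (OW). They worked with a linear location shift model and a correctly specified propensity score (PS), and recommended OW among weighting methods when the effect is homogeneous.

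For means, weighting does not need a correct PS. Weights that balance covariate averages remove all confounding bias from a linear outcome model (Hainmueller, 2012; Zhao and Percival, 2017), and logistic OW balance these averages exactly (Li et al., 2018). More generally, suitable weights are nearly minimax over convex classes of regression functions (Donoho, 1994; Armstrong and Kolesár, 2021). For quantiles, several authors have proposed balancing whole covariate distributions or richer features (Sant'Anna, Song and Xu, 2022; Beręsewicz, 2023; see also Kallus, 2020; Huling and Mak, 2024). These works study particular weights. They leave open whether *any* weights can do for quantiles what exact balance does for means.

In this article, we show that none can unless the number of covariates grows very slowly. In the linear model, with Gaussian covariates, an unknown PS and analytic errors, the best weighted quantile estimator loses a factor $\sqrt p$ when $n^\delta\le p\le n^{1-\delta}$. For normal, Student and logistic errors, we find the threshold at which the loss begins, including its leading constant. The lower bounds cover IPW with any estimated PS, OW, trimming, matching, calibration and distributional balancing. They allow the weights to be tuned to the quantile level.

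We know of no earlier minimax result for this class of estimators. The closest in spirit is Cytrynbaum (2026), who bounds the excess variance of all covariate-balancing randomized designs. Jin (2026) finds a dimension boundary for matching without adjustment. Robins and Ritov (1997) show that an unknown PS can defeat every estimator when the outcome regression is also unrestricted. Here the outcome model is linear, and the loss comes from keeping outcomes out of the adjustment.

Several of our tools are borrowed. Hiding a direction in a polynomial of high degree follows Diakonikolas, Kane and Stewart (2017) and Damian et al. (2024). The degree $\log n/\log p$ also governs kernel regression (Ghorbani et al., 2021). Mixture lower bounds and cross-fitted second-order corrections appear in Robins et al. (2009) and Newey and Robins (2018), respectively.

Section 2 gives the assumptions and general bounds, and compares them with benchmarks. Section 3 derives the dimension thresholds, and Section 4 concludes. All proofs are in the Appendix.

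## 2 Methodology

### 2.1 Main assumptions

We observe $n$ independent copies of $(X,Z,Y)$, where $Z$ is a binary exposure and $Y=Y(Z)$. Fix $\tau\in(0,1)$, $b>0$, $\eta\in(0,1/2)$ and a distribution function $F$.

**Assumption 1.**

1. *Covariates:* $X\sim N(0,I_p)$.
2. *Positivity:* the PS $e(x)=\Pr(Z=1\mid X=x)$ is any measurable function with values in $[\eta,1-\eta]$.
3. *Location shift model:* $Y(z)=\mu_z+\gamma_z^\top X+\epsilon$, where $\|\gamma_z\|\le b$ and $\epsilon\sim F$ is independent of $(X,Z)$.
4. *Smooth errors:* $F$ has a positive density and extends to a bounded analytic function on a strip around the real axis.

Normal, Student and logistic errors satisfy condition 4. Let $N$ be standard normal and put $G_\beta(t)=\mathrm E F(t-\beta N)$. The population QTE is
$$\Delta=\mu_1-\mu_0+G_{\|\gamma_1\|}^{-1}(\tau)-G_{\|\gamma_0\|}^{-1}(\tau).$$
If $\gamma_0=\gamma_1$, the effect is homogeneous, and every target population has the same QTE, $\mu_1-\mu_0$.

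### 2.2 Model framework

Write $\mathcal D=(X_i,Z_i)_{i\le n}$. A *weighting rule* is a measurable, possibly randomized, map from $\mathcal D$ to nonnegative weights $w_1,\dots,w_n$ that sum to one in each exposure group. It may depend on $\tau,b,\eta$ and $F$. The resulting estimator is $\hat\Delta_w=\hat q_1-\hat q_0$, where
$$\hat F_z(t)=\sum_{i:Z_i=z}w_i1\{Y_i\le t\},\qquad \hat q_z=\inf\{t:\hat F_z(t)\ge\tau\}.$$
Thus $\hat q_z$ minimizes the weighted check loss. We study
$$R_{n,p}=\inf_w\sup_{e,\mu_0,\mu_1,\gamma_0,\gamma_1}\mathrm E\min\{1,|\hat\Delta_w-\Delta|\}.$$
If a group is empty, we set the loss to one. The risk $R_{n,p}$ is nondecreasing in $p$, because a rule can append independent normal covariates.

The upper bounds are all attained by one rule. Let $\mathcal F=\{x\mapsto F(t-\gamma^\top x):t\in\mathbb R,\ \|\gamma\|\le b\}$. In each group, choose the normalized weights that minimize
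$$Q(w)=\sup_{f\in\mathcal F}\Big|\sum_iw_if(X_i)-\mathrm Ef(X)\Big|+\|w\|,\tag{1}$$
breaking ties by the smallest Euclidean norm $\|w\|$.

### 2.3 Large sample properties

We begin with a lemma showing that an accurate rule must spread its weights.

**Lemma 1.** Under Assumption 1 with $\gamma_0=\gamma_1=0$, if both groups are nonempty, then
$$\mathrm E\big(\min\{1,|\hat\Delta_w-\Delta|\}\mid\mathcal D,w\big)\ge c\|w\|$$
for a constant $c=c(F,\tau)>0$. In particular, $R_{n,p}\ge cn^{-1/2}$.

Let $h_k$ be the orthonormal Hermite polynomials and let $q=G_b^{-1}(\tau)$. Define
$$a_k(t,\beta)=\mathrm E\{F(t-\beta N)h_k(N)\},\qquad \bar a_k^2=\sup_{t,\ 0\le\beta\le b}\sum_{j>k}a_j(t,\beta)^2,\qquad k_n=\frac{\log n}{\log p}.$$

**Theorem 1.** Suppose that Assumption 1 holds and $\log p/\log\log n\to\infty$. Fix $\delta\in(0,1/4]$ and $C_0>0$, and let $k$ be a nonnegative integer depending on $n$. There are constants $c,C>0$ such that the following hold for large $n$.

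(i) If $p=n^{o(1)}$ and $k\le(1-\delta)k_n$, then
$$R_{n,p}\le C\Big\{n^{-1/2}+\bar a_k\sqrt{p\log n/n}\Big\}.$$

(ii) If $p\le n^{1-\delta}$, $(1+\delta)k_n+4\le k\le C_0k_n$ and $|a_k(q,b)|\ge\max\{p^{\delta-1/2},n^{-\delta/2}\}$, then
$$R_{n,p}\ge c\,k^{-1}|a_k(q,b)|\sqrt{p/n}.$$
This remains true when the model is restricted to $\gamma_0=\gamma_1$ and $\sup_x|e(x)-1/2|\le n^{-\delta/4}$.

The two bounds meet at degree $k_n$. A sample of size $n$ can balance polynomials up to about that degree. At higher degrees, the PS can hide an imbalance of size $\sqrt{p/n}$ along the outcome direction. A mean is unaffected by this imbalance, but a quantile responds to it through $a_k$.

**Theorem 2.** Under Assumption 1, $R_{n,p}\le C\sqrt{p/n}$ for all $1\le p\le n$. For fixed $\delta\in(0,1/4]$ and $n^\delta\le p\le n^{1-\delta}$,
$$R_{n,p}\asymp\sqrt{p/n}.$$
The lower bound holds in the restricted model of Theorem 1(ii).

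In the restricted model, the constant $1/2$ is a uniformly consistent estimator of the PS. Sun et al. (2021, Theorem 3) state, for fixed $p$, that such an estimator suffices for root-$n$ inference. Theorem 2 rules out a uniform version in these dimensions, whatever weights are used. Since the effect is homogeneous, changing the target population does not help either.

### 2.4 Inverse probability weighting and overlap weighting

The next result shows that the loss can disappear if the PS is known, if means replace quantiles, or if outcomes enter the adjustment.

**Proposition 1.** Under Assumption 1 there is $c>0$ such that each of the following estimates $\Delta$ with error $O_P(n^{-1/2})$, uniformly over the stated model.

(i) The IPW quantile estimator with the true PS, for any $p$.

(ii) The OW difference in means based on a possibly misspecified linear logistic PS, if $\gamma_0=\gamma_1$, $\mathrm E\epsilon^2<\infty$ and $p\le cn$.

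(iii) An estimator based on least squares in each group, if $F$ is standard normal and $p\le cn$.

Part (ii) rests on the exact balance property of Li et al. (2018). Together with Theorem 2, it shows that the same weights, used for the same parameter, are root-$n$ accurate with means but not with quantiles.

## 3 Dimension Thresholds

For smaller $p$, the risk depends on how fast the Hermite coefficients decay.

**Assumption 2.** There are $A>0$ and $\alpha\in(0,1]$ such that, as $k\to\infty$,
$$\sup_{t,\ 0\le\beta\le b}|a_k(t,\beta)|\le e^{-(A+o(1))k^\alpha},\qquad \max_{j\in\{k,k+1\}}|a_j(q,b)|\ge e^{-(A+o(1))k^\alpha}.$$

Put $\Lambda_n=\{2A(\log n)^\alpha\}^{1/(1+\alpha)}$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold.

(i) If $\limsup(\log p)/\Lambda_n<1$, then $R_{n,p}\asymp n^{-1/2}$.

(ii) If $\liminf(\log p)/\Lambda_n>1$, then $\sqrt nR_{n,p}\to\infty$.

(iii) If $(\log p)/\Lambda_n\to\zeta\in[1,\infty)$, then
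$$\sqrt n\,R_{n,p}=p^{(1-\zeta^{-1-\alpha})/2+o(1)}.$$

**Proposition 2.** For every $\tau\in(0,1)$ and $b>0$, Assumption 2 holds for the following error distributions.

| Errors | $A$ | $\alpha$ | Threshold $\Lambda_n$ for $\log p$ |
|---|---|---|---|
| Standard normal | $\tfrac12\log(1+b^{-2})$ | $1$ | $\{\log(1+b^{-2})\log n\}^{1/2}$ |
| Student's $t_\nu$ | $\sqrt\nu/b$ | $1/2$ | $(4\nu b^{-2}\log n)^{1/3}$ |
| Standard logistic | $\pi/b$ | $1/2$ | $(4\pi^2b^{-2}\log n)^{1/3}$ |

These thresholds depend on neither the quantile level nor the positivity constant. They fall as the covariates become more predictive. For normal errors, $\Lambda_n^2=\log(1/r^2)\log n$, where $r^2=b^2/(1+b^2)$ is the largest share of outcome variance that the covariates may explain. In all three cases the critical dimension $e^{\Lambda_n}$ grows more slowly than any power of $n$.

## 4 Conclusion

Under Assumption 1, no outcome-free weights give quantiles the protection that exact balance gives to means. The lower bounds carry over to every larger model, including models with unknown error or covariate distributions. With many confounders and no reliable PS model, root-$n$ estimation of a QTE therefore calls for more than a comparison of weighted quantiles, for example an outcome regression.

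The results have limits. They concern fixed quantile levels and nonnegative weights, and the thresholds rely on Gaussian covariates. Assumption 1 excludes the Pareto errors used in some simulations of Sun et al. (2021). The rule (1) uses $F$, $b$ and the covariate distribution, and we do not claim that it is fast to compute. At the threshold itself, the risk is determined only up to a factor $p^{o(1)}$.

## Appendix: Proofs

The constants $c,C>0$ may change from line to line. They depend only on $F,b,\eta,\tau,\delta,C_0$. We repeatedly use hypercontractivity: a real polynomial $g$ of degree at most $j$ in independent standard normal and Rademacher variables satisfies
$$\|g\|_v\le(v-1)^{j/2}\|g\|_2,\qquad v\ge2\tag{2}$$
(O'Donnell, 2014, Chapters 9 and 11). Complex functions are treated through their real and imaginary parts.

### A.1 Proof of Lemma 1

Take $\mu_0=\mu_1=0$. By symmetry, suppose that the weights in group 1 have norm $v\ge\|w\|/\sqrt2$. Condition also on the outcomes in group 0, so that $x=\hat q_0$ is fixed. Put $S=\hat F_1(x)-\tau$ and $m^2=\{F(x)-\tau\}^2+v^2$. Since $v\le1$,
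$$\mathrm ES^2=\{F(x)-\tau\}^2+F(x)\{1-F(x)\}v^2\ge cm^2,\qquad \mathrm ES^4\le Cm^4.$$
The Paley–Zygmund inequality gives $\Pr(|S|\ge c'v)\ge c'$ for some $c'>0$.

If $|\hat q_1-x|<y$, then $|S|\le\hat F_1(x+y)-\hat F_1(x-y)$. The right side has mean at most $Cy$, because $F'$ is bounded. Taking $y$ to be a small multiple of $v$, Markov's inequality gives $\Pr(|\hat q_1-x|\ge y)\ge c'/2$. The last assertion follows from $\|w\|\ge n^{-1/2}$. ∎

### A.2 Upper bounds in Theorems 1 and 2

**Reduction to balance.** Fix a group $z$, let $Q$ be the minimum of (1), and put $\beta=\|\gamma_z\|$. Given $\mathcal D$, the variable $\hat F_z(\mu_z+t)$ has mean within $Q$ of $G_\beta(t)$ and variance at most $Q^2$. By continuity and compactness, $G_\beta'\ge c$ within distance one of $G_\beta^{-1}(\tau)$, uniformly over $\beta\le b$. Chebyshev's inequality gives
$$\Pr\{|\hat q_z-\mu_z-G_\beta^{-1}(\tau)|>y\mid\mathcal D\}\le CQ^2/y^2,\qquad CQ\le y\le1.$$
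Integrating, this group contributes at most $C\,\mathrm EQ$ to the risk. Empty groups contribute at most $2(1-\eta)^n$.

Let $w^\circ$ be any nonnegative vector supported on the group. Letting $t\to\infty$ shows that $|\sum w_i^\circ-1|\le Q(w^\circ)$. Normalizing $w^\circ$ when $Q(w^\circ)\le1/2$, and using $Q\le2$ otherwise, gives $Q\le4Q(w^\circ)$. It is therefore enough to exhibit a good $w^\circ$, which may depend on the true PS.

**The bound $\sqrt{p/n}$.** Put $V=1\{Z=z\}/\Pr(Z=z\mid X)$, so that $V\le1/\eta$ and $\mathrm E(V\mid X)=1$. The class $\mathcal F$ is VC-subgraph with index $O(p)$, so its $L^2$ covering numbers at radius $u\le1$ are at most $(C/u)^{Cp}$ under every probability measure. Write $P_n$ for the empirical mean. For any fixed $g$,
$$\mathrm E\sup_{f\in\mathcal F}|(P_n-\mathrm E)(Vgf)|\le C\sqrt{p/n}\,\|g\|_2\tag{3}$$
(van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.14.1). Taking $g=1$ and $w_i^\circ=V_i/n$ proves the upper bound in Theorem 2.

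**Theorem 1(i).** Let $\mathbf h$ be an orthonormal basis of the polynomials on $\mathbb R^p$ of degree at most $k$, and let $\Pi$ be the projection onto them. Its length is $d\le(p+1)^k\le n^{1-\delta+o(1)}$. Since $k=o(\log n)$, (2) gives $(\mathrm E\|\mathbf h(X)\|^v)^{1/v}\le n^{(1-\delta)/2+o(1)}$ for each fixed $v$.

Discard one unit if $n$ is odd, and split the sample into halves with empirical means $P^1,P^2$. Define
$$g_l=\mathbf h^\top\{\mathrm E\mathbf h-P^l(V\mathbf h)\},\qquad w_i^\circ=V_i\{1+g_{3-l}(X_i)\}/n\quad\text{for } i\text{ in half }l.$$
The Marcinkiewicz–Zygmund inequality in Euclidean space gives $\mathrm E\|g_l\|_2^v\le n^{-v\delta/2+o(1)}$. By (2), the same bound holds for $\mathrm E|g_{3-l}(X_i)|^v$. Taking $v$ large, we have $0\le w_i^\circ\le2/(\eta n)$ for all $i$ outside an event of probability at most $1/n$.

For fixed $g_l$, we have $\int fg_l\,dN(0,I_p)=-(P^l-\mathrm E)(V\Pi f)$. Hence
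$$\sum_iw_i^\circ f(X_i)-\mathrm Ef=(P_n-\mathrm E)\{V(f-\Pi f)\}+\tfrac12\sum_{l=1}^2(P^l-\mathrm E)(Vg_{3-l}f),$$
where $g_{3-l}$ is held fixed in the last expectation. By (3), the expected supremum of the last sum is at most $n^{-1/2-\delta/2+o(1)}$.

The functions $V(f-\Pi f)$ have $L^2$ norm at most $\bar a_k/\eta$ and envelope $U=(1+\|\mathbf h\|)/\eta$. Because $|\Pi f-\Pi f'|\le\|\mathbf h\|\,\|f-f'\|_2$, their uniform covering numbers relative to $U$ are again at most $(C/u)^{Cp}$. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) then bounds the expected supremum of the first term by
$$C(\bar a_k+n^{-1})\sqrt{\frac{p\log n}{n}}+C\,\frac{p\log n}{n}\,\Big\|\max_{i\le n}U(X_i)\Big\|_2.$$
The last norm is at most $n^{1/v+(1-\delta)/2+o(1)}$ for each fixed $v$. As $p=n^{o(1)}$, the second summand is $o(n^{-1/2})$. ∎

### A.3 Proof of Theorem 1(ii)

Put
$$\kappa=|a_k(q,b)|,\qquad\lambda=\sqrt{p/(200n)},\qquad H=\binom pk,\qquad\omega=c_1\lambda\kappa/k,$$
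where the small constant $c_1\le1$ is chosen at the end. Let $M$ be the smallest even integer that is at least $3k_n/\delta$. The hypotheses imply $\log n=p^{o(1)}$, $k,M\le\log n$, and
$$\lambda\le n^{-\delta/2},\quad(C\log n)^{k+M}=n^{o(1)},\quad H\ge p^4n^{1+\delta-o(1)},\quad p^M\le n^{3/\delta+2}.\tag{4}$$

**Step 1: The least favourable models.** Let $\vartheta$ be uniform on $\{\pm1\}^p$, let $\theta=\vartheta/\sqrt p$, and let $s$ be an independent random sign. Write $\mathrm E_\pi$ for the average over $(\theta,s)$. Define
$$\psi_\theta(x)=H^{-1/2}\sum_{|S|=k}\prod_{j\in S}\vartheta_jx_j,\qquad\bar\psi_\theta=\psi_\theta1\{|\psi_\theta|\le n^{\delta/4}\}.$$
Given $(\theta,s)$, take
$$\mu_0=\mu_1=0,\qquad\gamma_0=\gamma_1=b\theta,\qquad e=(1+s\lambda\bar\psi_\theta)/2.$$
For large $n$ these models belong to the restricted model, and $\Delta=0$. Let $\mathrm E^*$ denote expectation under their mixture. Let $\mathrm E_0$ and $\Pr_0$ refer to $\mathcal D$ when $e\equiv1/2$. All three include any randomization used by the rule.

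Put $\sigma_i=2Z_i-1$, $\ell_i=1+s\lambda\sigma_i\psi_\theta(X_i)$ and $L=\prod_i\ell_i$. The likelihood ratio $\bar L$ of $\mathcal D$ is the same product with $\bar\psi_\theta$ in place of $\psi_\theta$. By (2) with a large fixed exponent, $\mathrm E|\psi_\theta-\bar\psi_\theta|\le n^{-12}$. Replacing one factor at a time gives
$$\mathrm E_0|L-\bar L|\le n^{-10}.\tag{5}$$

For an independent copy $\theta'$, put $\varrho=\theta^\top\theta'$ and
$$K=\langle\psi_\theta,\psi_{\theta'}\rangle=H^{-1}\sum_{|S|=k}\prod_{j\in S}\vartheta_j\vartheta_j'.$$
Then $\mathrm EK^2=1/H$. Also, $HK$ is the coefficient of $y^k$ in $\prod_j(1+\vartheta_j\vartheta_j'y)$, whose modulus is at most $\exp(p|\varrho||y|+p|y|^2/2)$. Apply Cauchy's estimate on $|y|=k/(pu)$, with $u=\max\{|\varrho|,\sqrt{k/p}\}$. Since $H\ge(p/k)^k$, this gives $|K|\le\min\{1,(5u)^k\}$. As $k\ge4$, we get $|K|\le25\varrho^2+625k^2/p^2$. Because $\mathrm Ee^{p\varrho^2/4}\le\sqrt2$, for large $n$,
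$$\mathrm E\exp(2n\lambda^2|K|)\le2.\tag{6}$$

**Step 2: A good event.** Let $\Omega$ be the event that $\|w\|\le\omega$, both groups are nonempty, and
$$\Big|\frac{\|X_i\|^2}p-1\Big|\le C\sqrt{\frac{\log n}p},\qquad\sum_jX_{ij}^4\le Cp,\qquad\Big\|\sum_{i\in J}\pm X_i\Big\|\le\sqrt{|J|p}+C|J|\sqrt{\log n}\tag{7}$$
for all $i$, all $J\subseteq\{1,\dots,n\}$ and all signs. Gaussian concentration and union bounds show that (7) has probability tending to one.

If $\Pr_0(\Omega)<1/2$, then $\Pr_0(\|w\|>\omega)\ge1/3$ for large $n$. Lemma 1 then gives risk at least $c\omega$, as required. Assume from now on that $\Pr_0(\Omega)\ge1/2$.

Fix a group $z$. Put $\varsigma=2z-1$ and $u_i=w_i1\{Z_i=z\}1_\Omega$, so that $\sum u_i\le1$ and $\|u\|\le\omega$. Write $G=G_b$. For complex $t$ near $q$, define
$$f_t(y)=F(t-by)-G(t),\qquad I(t)=\sum_iu_if_t(\theta^\top X_i),\qquad B(t)=\sum_iu_i\psi_\theta(X_i)f_t(\theta^\top X_i).$$
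Choose a constant $r\le1/2$ with three properties:

- for $|t-q|\le3r$, the function $f_t$ is analytic in $t$, and it and its first three $y$-derivatives are uniformly bounded;
- $q$ is the only zero of $G-\tau$ in $|t-q|\le r$;
- $G'\ge G'(q)/2$ on $[q-r,q+r]$.

**Step 3: Expansion of the weighted quantile.** Let $\tilde q_z$ be $\hat q_z$ projected onto $[q-r,q+r]$, and let $\bar I=\sup_{|t-q|\le2r}|I(t)|$. We claim that on $\Omega$,
$$\Big|\mathrm E(\tilde q_z-q\mid\mathcal D,w,\theta)-\sum_{m=1}^{M-1}\frac{(-1)^m}{2\pi\mathrm im}\oint_{|t-q|=r}\Big\{\frac{I(t)}{G(t)-\tau}\Big\}^mdt\Big|\le C\omega+(C\bar I)^M.\tag{8}$$
The $m$th term of the sum is bounded by $(C\bar I)^m$, and the first equals $-I(q)/G'(q)$. If $\bar I$ exceeds a fixed small constant, (8) is immediate after enlarging $C$.

Otherwise, Rouché's theorem shows that $G+I-\tau$ has exactly one zero $\bar q$ in the disc, and this zero is real. The argument principle and integration by parts give
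$$\bar q-q=-\frac1{2\pi\mathrm i}\oint\log\Big\{1+\frac{I(t)}{G(t)-\tau}\Big\}dt.$$
Expanding the logarithm yields the sum in (8), with remainder at most $(C\bar I)^M$. By Cauchy's estimate, $(G+I)'\ge G'(q)/4$ on $[q-r,q+r]$. The conditional mean of $\hat F_z$ is $G+I$ and its variance is at most $\omega^2$. Chebyshev's inequality therefore bounds the conditional mean of $|\tilde q_z-\bar q|$ by $C\omega$. This proves (8).

**Step 4: Decoupling the weights from $\theta$.** Fix $m\le M$, $a\in\{0,1\}$ and points $t_1,\dots,t_m$ in $|t-q|\le3r$. We show that, uniformly in these choices,
$$\mathrm E^*\Big[s^a\prod_lI(t_l)\Big]=\mathrm E_0\mathrm E_\pi\Big[s^a\prod_l\{I(t_l)+\varsigma s\lambda B(t_l)\}\Big]+O(\rho_n),\tag{9}$$
where $\rho_n=n^{-1/2-\delta/4}+\omega^2n^{o(1)}$. Note that $\rho_nn^{o(1)}=o(\lambda\kappa)$.

On $\Omega$, Maclaurin's inequality gives $\mathrm E_\pi\psi_\theta(X_i)^2\le(\|X_i\|^2/p)^k\le2$. By (2) and (4),
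$$\|\psi_\theta(X_i)\|_{L^M(\pi)}\le n^{o(1)},\qquad\|\ell_i\|_{L^M(\pi)}\le2.\tag{10}$$
Expand both products in (9) over tuples $T=(i_1,\dots,i_m)$, with weights $u_T=\prod_lu_{i_l}$. Tuples with a repeated index have total weight at most $m^2\omega^2$. By (10), they contribute at most $\omega^2n^{o(1)}$ to either side.

For a tuple of distinct indices, put
$$g_T=s^a\prod_l\ell_{i_l}f_{t_l}(\theta^\top X_{i_l}),\qquad L_{-T}=\prod_{i\notin T}\ell_i.$$
By (5), it remains to prove
$$\Big|\sum_T\mathrm E_0\big[u_T\,\mathrm E_\pi\{(L_{-T}-1)g_T\}\big]\Big|\le n^{-1/2-\delta/4}.\tag{11}$$
The function $g_T$ involves only $(\theta,s)$ and the data $\mathcal D_T$ of the units in $T$. Every fixed $L^v$ norm of it is at most $n^{o(1)}$. Write
$$\mathrm E_\pi\{(L_{-T}-1)g_T\}=\sum_{j\ge1}\Psi_{T,j},$$
where $\Psi_{T,j}$ collects the products of $j$ factors $s\lambda\sigma_i\psi_\theta(X_i)$ with $i\notin T$. Given $\mathcal D_T$, these terms are orthogonal. With primes denoting an independent copy of $(\theta,s)$,
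$$\mathrm E_0(|\Psi_{T,j}|^2\mid\mathcal D_T)=\binom{n-m}j\lambda^{2j}\,\mathrm E\{(ss'K)^jg_T\overline{g_T'}\}\le\frac{(n\lambda^2)^j}{j!}\,\nu_j\,\mathrm E_\pi|g_T|^2.\tag{12}$$
Here $\nu_1=1/H$, by Bessel's inequality. For $j\ge2$ we take $\nu_j=\mathrm E|K|^j$, using $2|gg'|\le|g|^2+|g'|^2$ and the fact that the law of $K$ given $\theta$ does not depend on $\theta$. By (2), $\nu_j\le(j-1)^{jk/2}H^{-j/2}$.

For each fixed $j$, (4) now bounds (12) by $n^{-1-\delta+o(1)}\mathrm E_\pi|g_T|^2$. Given $\mathcal D_T$, the term $\Psi_{T,j}$ is a polynomial of degree at most $j(k+1)$. So (2) gives, for fixed $j$ and $v$,
$$\|\Psi_{T,j}\|_v\le n^{-1/2-\delta/2+o(1)}.\tag{13}$$
For fixed $j_0$, (12), (6) and the Cauchy–Schwarz inequality give, for large $n$,
$$\Big\|\sum_{j>j_0}\Psi_{T,j}\Big\|_2^2\le n^{o(1)}\,\mathrm E\big\{(n\lambda^2|K|)^{j_0+1}e^{n\lambda^2|K|}\big\}\le n^{-(j_0+1)/2}.\tag{14}$$

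Finally, $\sum u_T\le1$ and $\sum u_T^2\le\omega^{2m}$, and there are at most $n^m$ tuples. For any variables $\Psi_T$ and any $v\ge2$, Hölder's inequality gives
$$\sum_T\mathrm E_0(u_T|\Psi_T|)\le(n\omega^2)^{m/v}\max_T\|\Psi_T\|_v\le n^{(3/\delta+2)/v}\max_T\|\Psi_T\|_v,$$
where we used $n\omega^2\le p$ and (4). Apply this to (14) with $v=2$ and a large constant $j_0$. Then apply it to (13), for $j\le j_0$, with a large constant $v$. This proves (11), and hence (9).

**Step 5: Moments when $\theta$ is independent of the data.** Fix data in $\Omega$. We have $\mathrm Ef_t(N)=0$. Lindeberg replacement and (7) give $|\mathrm E_\pi f_t(\theta^\top X_i)|\le C\sqrt{\log n/p}$.

For any unit vector $\mathbf v$, the last bound in (7) shows that the $j$th largest of the numbers $|\mathbf v^\top X_i|$ is at most $\sqrt{p/j}+C\sqrt{\log n}$. Therefore
$$\sum_iu_i|\mathbf v^\top X_i|\le C\sqrt{\log n}\,(1+\omega\sqrt p).$$
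Let $D_jI$ be the change in $I(t)$ when $\vartheta_j$ is flipped. Taylor's formula and (7) give
$$\sum_j|D_jI|^2\le\frac Cp\Big\|\sum_iu_if_t'(\theta^\top X_i)X_i\Big\|^2+\frac C{p^2}\sum_iu_i\sum_jX_{ij}^4\le C(p^{-1}+\omega^2)\log n.$$
A real function on the cube with $\sum_j|D_jg|^2\le v$ everywhere satisfies $\Pr(|g-\mathrm Eg|>y)\le2e^{-y^2/v}$ (Boucheron, Lugosi and Massart, 2013, Section 5.2). It follows that
$$\|I(t)\|_{L^{2M}(\pi)}\le\xi:=C(p^{-1/2}+\omega)\log n.$$
The hypotheses give $\xi=o(\kappa)$ and $\xi\le p^{-\delta/2+o(1)}$. From (10) and the line before it, $\|B\|_{L^2(\pi)}\le C$ and $\|B\|_{L^M(\pi)}\le n^{o(1)}$.

*Terms with $2\le m<M$.* Averaging over $s$ leaves only odd powers of $\lambda B$, so
$$|\mathrm E_\pi\{s(I+\varsigma s\lambda B)^m\}|\le Cm\lambda\xi^{m-1}+\lambda^3n^{o(1)}.$$
Since $\lambda^2\le n^{-\delta}$ and $\kappa\ge n^{-\delta/2}$, (9) yields
$$\sum_{m=2}^{M-1}C^m\sup_t|\mathrm E^*\{sI(t)^m\}|=o(\lambda\kappa).\tag{15}$$

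*The remainder.* Use (9) with $a=0$, with half of the points equal to $t$ and half equal to $\bar t$. Cauchy's formula on $|t-q|=3r$ and Jensen's inequality then give
$$\mathrm E^*(C\bar I)^M\le C^M\{(\xi+\lambda n^{o(1)})^M+\rho_n\}\le p^{-\delta M/3}+C^M\rho_n=o(\lambda\kappa),\tag{16}$$
because $p^{-\delta M/3}\le1/n$.

*The linear term.* By (9),
$$\mathrm E^*\{sI(q)\}=\varsigma\lambda\,\mathrm E_0\sum_iu_i\Gamma(X_i)+O(\rho_n),\qquad\Gamma(x)=\mathrm E_\pi\{\psi_\theta(x)f_q(\theta^\top x)\}.$$
The inner product of $\psi_\theta$ and $h_k(\theta^\top\cdot)$ is $(k!H/p^k)^{1/2}=\prod_{j<k}(1-j/p)^{1/2}$. Their $L^2$ distance is thus at most $k/\sqrt p$. Expand $h_kf_q=a_k(q,b)+\sum_{j\ge1}d_jh_j$, where $\sum d_j^2\le1$. Then
$$\Big\|\mathrm E_\pi\sum_{j\ge1}d_jh_j(\theta^\top\cdot)\Big\|_2^2=\sum_{j\ge1}d_j^2\,\mathrm E\varrho^j\le1/p.$$
Hence $\|\Gamma-a_k(q,b)\|_2\le Ck/\sqrt p$. By the Cauchy–Schwarz inequality,
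$$\Big|\mathrm E_0\sum_iu_i\Gamma(X_i)-a_k(q,b)\Pr\nolimits_0(\Omega)\Big|\le C\omega k\sqrt{n/p}\le Cc_1\kappa.\tag{17}$$

**Step 6: Conclusion.** Multiply the expansion (8) by $s1_\Omega$, take expectations and use (15)–(17). The sign $\varsigma$ is opposite in the two groups, so
$$\big|\mathrm E^*\{s1_\Omega(\tilde q_1-\tilde q_0)\}\big|\ge\frac{2\lambda\kappa\Pr_0(\Omega)}{G'(q)}-Cc_1\lambda\kappa-o(\lambda\kappa).$$
For small $c_1$ the right side is at least $c\lambda\kappa$. Since $|\tilde q_1-\tilde q_0|\le\min\{1,|\hat\Delta_w|\}$ and $\Delta=0$, the maximal risk is at least $c\lambda\kappa$. ∎

### A.4 Proofs of Theorems 2 and 3

The upper bound in Theorem 2 was proved in A.2. The function $y\mapsto F(q-by)$ is bounded and nonconstant, so it is not a polynomial. There is therefore a fixed $k\ge(1+\delta)/\delta+4$ with $a_k(q,b)\ne0$. As $1\le k_n\le1/\delta$, Theorem 1(ii) applies with this $k$ and gives the lower bound.

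For Theorem 3, first suppose that $(\log p)/\Lambda_n\to\zeta\in(0,\infty)$. Then $k_n\to\infty$ and
$$Ak_n^\alpha=\{\zeta^{-1-\alpha}/2+o(1)\}\log p.$$
With $k=\lfloor(1-\delta)k_n\rfloor$, Assumption 2 gives $\bar a_k\le p^{-(1-\delta)^\alpha\zeta^{-1-\alpha}/2+o(1)}$. If $\zeta<1$ and $\delta$ is small, Theorem 1(i) yields $R_{n,p}=O(n^{-1/2})$. If $\zeta\ge1$, letting $\delta\to0$ gives the upper bound in (iii).

If $\zeta>1$, one of the integers $k=\lceil(1+\delta)k_n\rceil+4$ and $k=\lceil(1+\delta)k_n\rceil+5$ satisfies
$$|a_k(q,b)|\ge p^{-(1+\delta)^\alpha\zeta^{-1-\alpha}/2+o(1)}.$$
For small $\delta$, Theorem 1(ii) applies, and letting $\delta\to0$ gives the lower bound in (iii). For $\zeta\le1$, the lower bound is Lemma 1. Parts (i) and (ii) follow by monotonicity in $p$. ∎

### A.5 Proof of Proposition 2

Let $\chi$ be the characteristic function of $\epsilon$. For $k\ge1$ and $\beta>0$, Gaussian integration by parts gives $a_k(t,\beta)=(-\beta)^kG_\beta^{(k)}(t)/\sqrt{k!}$. By Fourier inversion,
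$$|a_k(t,\beta)|=\frac1{2\pi\sqrt{k!}}\Big|\int_{\mathbb R}y^{k-1}e^{-y^2/2}\chi(y/\beta)e^{-\mathrm iyt/\beta}dy\Big|.\tag{18}$$
For Student and logistic errors, $\chi$ is even, positive and decreasing on $[0,\infty)$. It satisfies $\chi(x)\sim Cx^je^{-y_0x}$ as $x\to\infty$, with $(j,y_0)=((\nu-1)/2,\sqrt\nu)$ and $(1,\pi)$, respectively.

Set $\beta=b$ and substitute $y=\sqrt k+u$ in the integral over $y>0$. After division by $k^{(k-1)/2}e^{-k/2}\chi(\sqrt k/b)e^{-\mathrm i\sqrt kt/b}$, the integrand is dominated by $Ce^{C|u|-u^2/2}$. The integral converges to
$$\int e^{-u^2-(y_0+\mathrm it)u/b}du=\sqrt\pi\,e^{(y_0+\mathrm it)^2/(4b^2)}\ne0.$$
Also, $k^{(k-1)/2}e^{-k/2}/\sqrt{k!}\asymp k^{-3/4}$. Taking absolute values inside (18) and using the monotonicity of $\chi$ gives
$$\sup_{t,\ \beta\le b}|a_k(t,\beta)|\le Ck^{-3/4}\chi(\sqrt k/b).$$
The full integral has the modulus of twice the real or the imaginary part of the half-line integral, according to the parity of $k$. The phase $\sqrt kq/b$ changes by $o(1)$ from $k$ to $k+1$. So at $t=q$, one of these two indices attains the same order. This gives $A=y_0/b$ and $\alpha=1/2$.

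For normal errors, put $v=(1+\beta^2)^{1/2}$. Rescaling shows that $|a_k(t,\beta)|$ equals $(\beta/v)^k$ times the right side of (18) with $\chi\equiv1$ and $t/v$ in place of $t/\beta$. The same calculation gives $A=\tfrac12\log(1+b^{-2})$ and $\alpha=1$. ∎

### A.6 Proof of Proposition 1

(i) With $V$ as in A.2, the average $n^{-1}\sum_iV_i(1\{Y_i\le\mu_z+t\}-\tau)$ has mean $G_{\|\gamma_z\|}(t)-\tau$ and variance at most $C/n$. Its sign determines whether $\hat q_z\le\mu_z+t$. Chebyshev's inequality gives the claim.

(ii) Every affine classifier of $Z$ errs with probability at least $\eta$. By the VC inequality, if $p\le cn$, all of them misclassify at least $\eta n/2$ units with probability tending to one. A hyperplane almost surely contains at most $p<\eta n/2$ points. The sample is therefore not quasi-separated, and the logistic fit $\hat e$ exists (Albert and Anderson, 1984).

The score equations show that the weights $|Z_i-\hat e(X_i)|$ have the same total $S$ and the same covariate mean in both groups. Misclassified units have weight at least $1/2$, so $S\ge\eta n/8$. The difference in means is thus conditionally unbiased, with variance at most $2\operatorname{Var}(\epsilon)/S\le C/n$.

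(iii) Generate $Z=1\{U\le e(X)\}$ with $U$ uniform. Each group then contains a subsample selected with probability $\eta$ independently of $X$. If $p\le cn$, the Gram matrix of $(1,X)$ in each group therefore has smallest eigenvalue at least $c'n$ with probability tending to one.

Given $\mathcal D$, the least squares estimates are normal with covariance of operator norm at most $C/n$. Hence $\hat v_z=\|\hat\gamma_z\|^2-\operatorname{tr}\operatorname{Cov}(\hat\gamma_z\mid\mathcal D)$ is unbiased for $\|\gamma_z\|^2$, with variance at most $C(1/n+p/n^2)$. Estimating each quantile by $\hat\mu_z+\Phi^{-1}(\tau)\{1+\max(\hat v_z,0)\}^{1/2}$ proves the claim. ∎

## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71, 1–10.

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89, 1141–1177.

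Beręsewicz, M. (2023). Survey calibration for causal inference: a simple method to balance covariate distributions. arXiv:2310.11969.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42, 1564–1597.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

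Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica*, 75, 259–276.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 1029–1054.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*, 20, 25–46.

Huling, J. D. and Mak, S. (2024). Energy balancing of covariate distributions. *Journal of Causal Inference*, 12.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21(62), 1–54.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association*, 113, 390–400.

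Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics*, 2, 808–840.

Sant'Anna, P. H. C., Song, X. and Xu, Q. (2022). Covariate distribution balance via propensity scores. *Journal of Applied Econometrics*, 37, 1093–1120.

Sun, S., Moodie, E. E. M. and Nešlehová, J. G. (2021). Causal inference for quantile treatment effects. arXiv:2109.03757.

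van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference*, 5.
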